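# Positive spanning sets that contain a minimal positive basis

Claude

*Autonomous unpublished manuscript*

## Abstract

A positive spanning set of $\mathbb R^n$ always contains a positive basis, but not always one of the minimal size $n+1$. We ask how large its cosine measure must be to force a minimal one. For every $n\ge2$ the threshold lies between $1/\sqrt2$ and $2/\sqrt5$, and it converges to $1/\sqrt2$ as $n\to\infty$. We also show that there is an absolute constant $C$ such that a set with cosine measure at least $\cos\theta$, where $0<\theta<1/C$, contains a minimal positive basis with cosine measure at least $(1-C\theta)/n$. By a theorem of Nævdal, no minimal positive basis exceeds $1/n$.

**Keywords** Positive basis · Positive spanning set · Cosine measure · Steinitz theorem

## 1 Introduction

The theory of positive bases goes back to Davis [6], and it supplies the search directions of many derivative-free methods [5]. Each direction costs a function evaluation, so few directions and a large cosine measure are both desirable. Nævdal [14] proved that a positive basis of $\mathbb R^n$ of the smallest size, $n+1$, has cosine measure at most $1/n$, with equality only for the directions of a regular simplex. For later work on the cosine measure, see [7,8].

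In that theorem the vectors can be chosen freely. Suppose instead that they must come from a given set $D$, such as the directions available on a mesh. Does a large cosine measure of $D$ guarantee that $D$ contains a minimal positive basis, and can that basis be nearly optimal?

The obvious approach is to round a fixed minimal positive basis to nearby vectors of $D$. Nævdal's bound shows how fragile this is: turning each vector by at most $\arcsin(1/n)$ can put all of them in a closed half-space. This approach therefore asks for an accuracy that increases with the dimension.

The present paper shows that a fixed accuracy is enough. A cosine measure above $2/\sqrt5$ forces a minimal positive basis in every dimension. Any fixed value above $1/\sqrt2$ does so in all sufficiently high dimensions, and no value below $1/\sqrt2$ does so in any dimension $n\ge2$ (Theorem 1). If the cosine measure is at least $\cos\theta$, with $\theta$ below an absolute constant, then the value $1/n$ is reached within $D$ up to a factor $1-O(\theta)$, uniformly in $n$ (Theorem 2).

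The closest earlier results refine the theorem of Steinitz [15] that some $2n$ or fewer vectors of $D$ positively span. The quantitative versions begin with [2], and Ivanov and Naszódi [10] select at most $2n$ vectors that retain a fraction $1/(5n^2)$ of the cosine measure. These results keep the number $2n$. That number can be lowered under structural hypotheses, for example that the set contains an open piece of a flat [4] (see also [3]). For vectors in general position, Carathéodory's theorem lowers it to $n+1$, but mesh directions are rarely in general position. I know of no earlier result that obtains $n+1$ vectors from a dimension-free bound on the cosine measure.

Here are the definitions. A finite set $D\subset\mathbb R^n\setminus\{0\}$ is a *positive spanning set* if its nonnegative combinations fill $\mathbb R^n$. It is a *positive basis* if no proper subset has this property, and a *minimal positive basis* if moreover $|D|=n+1$. Its *cosine measure* is
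$$\operatorname{cm}(D)=\min_{\|u\|=1}\ \max_{d\in D}\ \frac{u^Td}{\|d\|}.$$
For $n\ge2$, let $\tau_n$ be the supremum of $\operatorname{cm}(D)$ over the positive spanning sets of $\mathbb R^n$ that contain no minimal positive basis.

Section 2 collects the tools, Sect. 3 contains the theorems, and Sect. 4 describes what remains open.

## 2 Some background about rounding and projections

From now on $D$ consists of unit vectors, and $D^+=\{td:t\ge0,\ d\in D\}$. If $\operatorname{cm}(D)\ge\cos\theta$ with $0<\theta<\pi/2$, then
$$\text{for every } y\in\mathbb R^n \text{ there is } a\in D^+ \text{ with } \|a-y\|\le\|y\|\sin\theta. \tag{1}$$
A family of $n+1$ vectors is a minimal positive basis exactly when it spans $\mathbb R^n$ and satisfies a linear relation with all coefficients positive. Any $n$ of its vectors are then linearly independent [6]. Lengths are irrelevant here, so it suffices to find such a family in $D^+$.

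We write $P_W$ for the orthogonal projection onto $W$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms of a matrix. Four standard facts will be used.

**(F1)** Fix $y,y'\in\mathbb R^q$. If $v$ is a uniformly random unit vector, then $v^Ty$ has $L^p$ norm at most $C_p\|y\|/\sqrt q$ for $p<\infty$. If $W$ is a uniformly random subspace of dimension $r$, then $y^TP_Wy'-(r/q)y^Ty'$ has $L^2$ norm $O(\|y\|\|y'\|/\sqrt q)$. Both statements follow from the moments of the beta distribution.

**(F2)** Let $(v,v')$ be a uniformly random orthonormal pair in $\mathbb R^n$, $n\ge3$, and let $F$ be a bounded measurable function with values in a Euclidean space. Then
$$\mathbb E\langle F(v),F(v')\rangle\le\|\mathbb EF(v)\|^2+\frac{\mathbb E\|F(v)\|^2}{n-1}.$$
Indeed, averaging over great subspheres has eigenvalues of modulus at most $1/(n-1)$ on the spherical harmonics of positive degree [11].

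**(F3)** For each $\varepsilon>0$ there is $\gamma'\in(0,1/2)$ with the following property for all large $q$. If $f$ is 1-Lipschitz on the unit sphere of $\mathbb R^q$, then with probability at least $0.9$ it exceeds its mean by at most $\varepsilon/2$ on the whole unit sphere of a uniformly random subspace of dimension $\lfloor\gamma'q\rfloor$. This is Milman's concentration argument [13, Chapter 2].

**(F4)** A matrix $M$ has at most $\|M\|_F^2/t^2$ singular values above $t$. If $M-M'$ has rank at most $r$, then the squared singular values of $M$, apart from the $r$ largest, sum to at most $\|M'\|_F^2$ [9, Chapter 7].

The five lemmas below serve the second part of Theorem 1. The first four produce independent vectors of $D$ such that, after projecting along their span, $D$ approximates every direction well. The fifth completes a positive relation in that projection.

**Lemma 1** *Let $\operatorname{cm}(D)\ge\cos\theta$ with $0<\theta<\pi/4$, and put $\sigma=\tan\theta<1$ and $\Lambda=1/\cos2\theta$. For each unit vector $v$ there is a random vector $b=v+x\in D^+$, whose law depends measurably on $v$, such that*
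$$v^Tx=0,\qquad \mathbb Ex=0,\qquad \mathbb E\|x\|^2\le\sigma^2,\qquad \|x\|\le\|b\|\le\Lambda.$$

*Proof* Fix a triangulation of the boundary of $\operatorname{conv}D$ with vertices in $D$. It gives a representation $v=\sum c_dd$ with $c_d\ge0$, where all the vectors $d$ lie in one facet. Let $u$ be the outer unit normal of that facet, so that $u^Td=h\ge\cos\theta$ for these $d$. Since $\sum c_d\ge1$, we also have $u^Tv\ge h$. Hence $v^Td\ge\cos2\theta$.

Let $b=d/(v^Td)$ with probability $c_d\,v^Td$. All claims except the variance bound are immediate. Put $t=(u^Tv)^2\in[h^2,1]$. From $u^Tb=h\|b\|$ we get
$$h^2(1+\mathbb E\|x\|^2)=t+\mathbb E(u^Tx)^2\le t+(1-t)\,\mathbb E\|x\|^2.$$
As $h^2>1/2$, this gives $\mathbb E\|x\|^2\le\frac{t-h^2}{t+h^2-1}\le\frac{1-h^2}{h^2}\le\sigma^2$. $\square$

Keep $\theta$ fixed as in Lemma 1. Asymptotic notation in this section refers to $n\to\infty$ and is uniform in $D$. Take a uniformly random orthonormal basis $v_1,\dots,v_n$. Given this basis, round its vectors independently by Lemma 1 to $b_j=v_j+x_j$.

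Let $N$ be spanned by the eigenvectors of $\mathbb E\,x_1x_1^T$ with eigenvalue above $n^{-1/2}$. This is a deterministic subspace, and $\dim N\le\sqrt n$. Define
$$y_j=x_j-P_Nx_j,\qquad \delta_j=v_j^Ty_j,\qquad X=\sum_j(y_j-\delta_jv_j)v_j^T.$$
Since $\delta_j=-(P_Nv_j)^Tx_j$, we have
$$b_j=v_j+Xv_j+\delta_jv_j+P_Nx_j,\qquad \mathbb E\delta_j^2\le\Lambda^2/\sqrt n. \tag{2}$$
For an index set $I$, let $U_I=\operatorname{span}\{v_i:i\in I\}$ and $P_I=P_{U_I}$. The next proof adapts the path counting that is used for powers of matrices with independent entries [1].

**Lemma 2** *Fix $l\ge0$. For deterministic index sets $I_0,\dots,I_l$ with $\alpha_t=|I_t|/n$,*
$$\mathbb E\|P_{I_l}XP_{I_{l-1}}X\cdots XP_{I_0}\|_F^2\le\big(\sigma^{2l}\alpha_0\cdots\alpha_l+o(1)\big)n.$$

*Proof* The case $l=0$ is clear, and we use induction. Matrix entries refer to the basis $(v_i)$, so $X_{jj}=0$ and $X_{ij}=v_i^Ty_j$ for $i\ne j$. Conditioning on $v_j,x_j$ and applying (F1) shows that $X_{ij}$ is $O(n^{-1/2})$ in every fixed $L^p$.

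Put $G=X^TP_{I_l}X$ and $H=G-\alpha_l\operatorname{diag}(\|y_j\|^2)$. We first show that every entry of $H$ is $o(1)$ in $L^2$. Condition on $v_j,v_{j'},x_j,x_{j'}$ and apply (F1) in the orthogonal complement of $v_j,v_{j'}$. Up to $o(1)$ in $L^2$, this gives
$$G_{jj'}=\alpha_l\Big(y_j^Ty_{j'}-\sum_{i\in\{j,j'\}}(v_i^Ty_j)(v_i^Ty_{j'})\Big).$$
Each subtracted term has a factor $\delta_j$ or $\delta_{j'}$ and is negligible by (2). For $j\ne j'$, (F2) applied to $F(v)=\mathbb E(y_1y_1^T\mid v_1=v)$ yields $\mathbb E(y_j^Ty_{j'})^2\le n^{-1/2}+1/(n-1)$. This proves the claim about $H$.

Let $Y=P_{I_{l-1}}X\cdots XP_{I_0}$ and $g_j=\mathbb E(\|y_j\|^2\mid v_j)\le\sigma^2$. The squared norm in the lemma equals
$$\sum_{j,j'}H_{jj'}(YY^T)_{jj'}+\alpha_l\sum_j(\|y_j\|^2-g_j)(YY^T)_{jj}+\alpha_l\sum_jg_j(YY^T)_{jj}. \tag{3}$$
The entry $(YY^T)_{jj'}$ is the sum of the products $\prod_{t=0}^{l-2}X_{i_{t+1}i_t}X_{i'_{t+1}i'_t}$ over all lists of $2l$ indices $i_t,i'_t\in I_t$, $0\le t<l$, with $i_0=i_0'$, $i_{l-1}=j$ and $i'_{l-1}=j'$. By Hölder's inequality, each product is $O(n^{1-l})$ in $L^2$.

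Expand the first two sums of (3) in this way. If an index $i$ occurs only once in a list, the corresponding term is linear in $x_i$ and has mean zero. There are $O(n^l)$ other lists, so the first sum has expectation $o(n)$.

In the second sum, a term also has mean zero unless $j$ occurs at least three times. This leaves $O(n^{l-1})$ lists, so the expectation is $O(1)$. The third sum is at most $\alpha_l\sigma^2\|Y\|_F^2$, and the induction hypothesis finishes the proof. $\square$

Frobenius estimates leave a few exceptional directions. We remove them by a penalized form of the classical choice of vectors of maximal volume. For a linearly independent set $A\subset D$, let $\operatorname{vol}A$ be the volume of the parallelepiped it spans, with $\operatorname{vol}\emptyset=1$. Given a subspace $E$ and $\varepsilon>0$, put
$$\Phi(A)=\log\det\big(\mathrm{Id}+\varepsilon^{-2}P_{A^\perp}P_EP_{A^\perp}\big)\ge0.$$

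**Lemma 3** *Let $\operatorname{cm}(D)\ge1/\sqrt2$, $k\ge1$ and $0<\nu<1$. Suppose that an independent set $A_0\subset D$ has $|A_0|\le n-k$, $\operatorname{vol}A_0\ge\nu^n$ and $\Phi(A_0)\le k/20$. Put $\beta=\max\{1,4(n/k)\log(1/\nu)\}$. Then some independent set $A\subset D$ satisfies*
$$\dim A^\perp\ge k/2,\qquad \|P_{A^\perp}P_E\|\le\varepsilon,$$
*and each vector of $A$ has distance at least $(1+\varepsilon^{-2})^{-5\beta}$ from the span of the others.*

*Proof* Let $A$ maximize $\Psi(A)=\log\operatorname{vol}A-\beta(|A|+5\Phi(A))$, and put $W=A^\perp$. The dimension bound follows from
$$-\beta|A|\ge\Psi(A)\ge\Psi(A_0)\ge-\beta(n-k/2).$$

Let $M$ be the restriction of $\mathrm{Id}+\varepsilon^{-2}P_WP_EP_W$ to $W$. If $d\in D\setminus\operatorname{span}A$ and $z=P_Wd/\|P_Wd\|$, the cofactor formula gives
$$\Phi(A\cup\{d\})=\Phi(A)+\log(z^TM^{-1}z). \tag{4}$$
Suppose that $\|P_WP_E\|>\varepsilon$. Then $M$ has a unit eigenvector $w$ with eigenvalue above $2$. Choose $d\in D$ with $w^Td\ge1/\sqrt2$. Both $\|P_Wd\|$ and $w^Tz$ are at least $1/\sqrt2$, so $z^TM^{-1}z\le3/4$. Adding $d$ then increases $\Psi$ by at least $\beta(5\log\frac43-1)-\log\sqrt2>0$, a contradiction.

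Formula (4) holds for every independent set. It shows that deleting a vector increases $\Phi$ by at most $\log(1+\varepsilon^{-2})$. Deletion also divides the volume by the distance in question, so maximality gives the last claim. $\square$

**Lemma 4** *For each $\theta\in(0,\pi/4)$ there is $c>0$ with the following property for all sufficiently large $n$. Every $D\subset\mathbb R^n$ with $\operatorname{cm}(D)\ge\cos\theta$ contains a linearly independent set $A$ such that, with $W=A^\perp$:*

1. *$\dim W\ge cn$.*
2. *Each vector of $A$ has distance at least $c$ from the span of the others.*
3. *For every $y\in W$ there is $a\in D^+$ with $\|P_Wa-y\|\le\|y\|/5$ and $\|a\|\le\|y\|/c$.*

*Proof* All parameters will depend only on $\theta$. Put $C_0=1/(1-\sigma)$. For $L\ge1$ write $\varepsilon=1/(100\Lambda L)$ and $\kappa=\log(1+\varepsilon^{-2})$. Choose first $L$ large and then $\gamma\in(0,1/2)$ small so that
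$$\frac{10C_0^2}{L^2}\le\frac1{200\kappa},\qquad \frac{10C_0^4\gamma}{\varepsilon^2}\le\frac1{200\kappa}. \tag{5}$$
Take $\gamma'$ from (F3). Fix index sets $K\subset S$ with $|S|=\lfloor\gamma n\rfloor$ and $k=|K|=\lfloor\gamma'|S|\rfloor$. For a constant $m$ chosen below, put
$$X_1=X(\mathrm{Id}-P_S),\qquad X_2=X(\mathrm{Id}-P_K),\qquad R_i=\sum_{l=0}^{m-1}(-X_i)^l.$$
Lemma 2 and the triangle inequality in $L^2$ give, with additive errors $o(n)$,
$$\begin{aligned}&\mathbb E\|X_2^m\|_F^2\le\sigma^{2m}n,&&\mathbb E\|R_2\|_F^2\le C_0^2n,\\&\mathbb E\|P_KR_2\|_F^2\le C_0^2k,&&\mathbb E\|P_K(R_2-R_1)\|_F^2\le C_0^4\gamma k,\end{aligned}\tag{6}$$
and
$$\mathbb E\|P_SR_1XP_S\|_F^2\le C_0^2\gamma|S|. \tag{7}$$
The last bound in (6) uses $X_2^l-X_1^l=\sum_{t<l}X_2^tXP_{S\setminus K}X_1^{l-1-t}$ and $\sum_l l\sigma^l\le C_0^2$.

*Step 1: choosing an outcome.* Put $Q=P_SR_1$, which is the identity on $U_S$. For $z\in U_S$ define the 1-Lipschitz function
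$$f(z)=\min\{\|z-Q(a+e)\|:\ a\in D^+,\ \|a\|\le\Lambda,\ e\in N\}.$$
The data $(v_j,x_j)_{j\notin S}$ determine $U_S$, $Q$ and $f$. Given these data, $(v_i)_{i\in S}$ is a uniformly random orthonormal basis of $U_S$.

By (2), $f(v_i)\le\|QXv_i\|+|\delta_i|$ for $i\in S$. So by (7), the average of $f^2$ over the unit sphere of $U_S$ has expectation at most $C_0^2\gamma+o(1)$. Markov's inequality and (5) show that the average of $f$ is at most $\varepsilon/2$ with probability at least $0.9$. By (F3), with probability at least $0.8$,
$$f\le\varepsilon\quad\text{on the unit sphere of }U_K. \tag{8}$$
Each of the four random variables in (6), and also $\sum_j\delta_j^2$, exceeds ten times its mean with probability at most $0.1$. Fix an outcome in which none of these five events occurs and (8) holds.

*Step 2: a subspace $E$ along which $D$ projects well.* By (F4), (5) and (6), there is a subspace $Z\subset U_K$, of codimension at most $k/(100\kappa)+o(n)$ in $U_K$, such that
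$$Z\perp QN,\qquad \|P_ZR_2\|\le L,\qquad \|P_Z(R_2-R_1)\|\le\varepsilon.$$
By (8), for each $z\in Z$ there is $a\in D^+$ with $\|a\|\le\Lambda\|z\|$ and $\|z-P_ZR_2a\|\le2\Lambda\varepsilon\|z\|$.

Let $E=\ker P_ZR_2$. The map $P_ZR_2$ is the identity on $Z$, so it is the projection onto $Z$ along $E$. In particular, $\|P_{E^\perp}y\|\le\|P_ZR_2y\|$ for all $y$. Taking $z=P_ZR_2w$, we conclude that for every $w\in E^\perp$ with $\|w\|\le1$ there is $a\in D^+$ with
$$\|a\|\le\Lambda L,\qquad \|w-P_{E^\perp}a\|\le2\Lambda L\varepsilon=1/50. \tag{9}$$

*Step 3: nearly spanning $E$ by vectors of $D$.* Go through the vectors $b_j/\|b_j\|$, $j\notin K$, and keep each one whose distance from the span of those already kept exceeds a constant $\nu\in(0,1)$. The resulting set $A_0$ has $|A_0|\le n-k$ and $\operatorname{vol}A_0\ge\nu^n$. With $P=P_{A_0^\perp}$, we have $\|Pb_j\|\le\Lambda\nu$ for all $j\notin K$.

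By (2), $\mathrm{Id}+X_2=P_K+B-B'$, where $B=\sum_{j\notin K}(b_j-\delta_jv_j)v_j^T$ and $B'$ has range in $N$. Since $\mathrm{Id}=(\mathrm{Id}+X_2)R_2+(-X_2)^m$,
$$PP_E=P\big[(P_K-P_Z)R_2-B'R_2+BR_2+(-X_2)^m\big]P_E.$$
For any constant $L'>0$, (F4) splits $R_2$ into a matrix of norm at most $L'$ and one of rank at most $10C_0^2n/L'^2+o(n)$. Insert this splitting in the term $BR_2$. We obtain $PP_E=M_1+M_2$ with
$$\operatorname{rank}M_1\le\frac{k}{100\kappa}+\frac{10C_0^2n}{L'^2}+o(n),\qquad \|M_2\|_F\le\big(L'\Lambda\nu+\sqrt{10}\,\sigma^m+o(1)\big)\sqrt n.$$
Recall that $k/n\to\gamma\gamma'$ and $\sigma<1$. Choose $L'$ large, then $\nu$ small and $m$ large, so that $\operatorname{rank}M_1\le k/(40\kappa)$ and $\|M_2\|_F^2\le\varepsilon^2k/40$ for large $n$. If $\mu_i\le1$ are the singular values of $PP_E$, then (F4) gives
$$\Phi(A_0)=\sum_i\log(1+\varepsilon^{-2}\mu_i^2)\le k/40+k/40.$$

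*Step 4: conclusion.* Lemma 3 now provides a set $A$ that has properties 1 and 2 for a small constant $c$ and satisfies $\|P_WP_E\|\le\varepsilon$. For a unit vector $y\in W$, apply (9) to $w=P_{E^\perp}y$. Then
$$\|P_Wa-y\|\le\|P_{E^\perp}a-w\|+\|P_Ey\|+\|P_WP_Ea\|\le\tfrac1{50}+\varepsilon+\varepsilon\Lambda L<\tfrac15.$$
Property 3 follows once $c\le1/(\Lambda L)$. $\square$

The *dual basis* of independent vectors $a_1,\dots,a_j$ consists of the vectors $\varphi_i$ in their span with $\varphi_i^Ta_i=1$ and $\varphi_i^Ta_l=0$ for $l\ne i$.

**Lemma 5** *Let $W$ be a Euclidean space of dimension $k$. Let $\mathcal C\subset W$ contain a point within distance $\|y\|/5$ of each $y\in W$. Let $a_1,\dots,a_p\in W$ be independent, with sum $y_p$ and dual basis $(\varphi_i)$. Put $\rho=0.55$ and suppose that*
$$\xi:=\rho^{k-p}\|y_p\|\max_i\|\varphi_i\|\le1.$$
*Then there are $a_{p+1},\dots,a_{k+1}\in\mathcal C$ and $\lambda_1,\dots,\lambda_{k+1}\in[1/5,9/5]$ such that $a_1,\dots,a_k$ is a basis of $W$ and*
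$$\sum_{i=1}^{k+1}\lambda_ia_i=0,\qquad \sum_{i>p}\|a_i\|\le4\|y_p\|,\qquad |\lambda_i-\lambda_1|\le\xi\quad(i\le p).$$

*Proof* Suppose that $a_1,\dots,a_j$ have been chosen, where $p\le j<k$. Let $V$ be their span and $y_j$ their sum. Take a unit vector $w\perp V$, and let $a_{j+1}\in\mathcal C$ approximate $-y_j+\|y_j\|w/3$ as in the hypothesis. Then $y_{j+1}$ lies in the ball with centre $\|y_j\|w/3$ and radius $\sqrt{10}\,\|y_j\|/15$. Every $z$ in this ball is nonzero and satisfies $\|z\|\le1.3\,w^Tz$ and $\|z\|^2\le\rho\|y_j\|w^Tz$.

Write $y_{j+1}=e+hw'$, where $e\in V$, $w'\perp V$ is a unit vector and $h\ge0$. Since $h\ge w^Ty_{j+1}>0$,
$$\|y_{j+1}\|\le1.3h,\qquad \|y_{j+1}\|^2\le\rho h\|y_j\|,\qquad \|y_{j+1}\|\le\rho\|y_j\|.$$
Put $T\varphi=\varphi-(\varphi^Te)w'/h$ for $\varphi\in V$. The new dual basis consists of the vectors $T\varphi_i+w'/h$, $i\le j$, and $w'/h$. Moreover,
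$$\|y_{j+1}\|\|T\varphi\|\le\|y_{j+1}\|^2\|\varphi\|/h\le\rho\|y_j\|\|\varphi\|.$$
So $Y_j=\|y_j\|\max_i\|\varphi_i\|$, computed with the current dual basis, satisfies $Y_{j+1}\le\rho Y_j+1.3$. Each quantity $\|y_j\|\|\varphi_i-\varphi_1\|$ is multiplied by at most $\rho$. At $j=k$ this gives $Y_k\le\xi+3\le4$, and $\|y_k\|\|\varphi_i-\varphi_1\|\le2\xi$ for $i\le p$.

Finally choose $a_{k+1}=-y_k+e\in\mathcal C$ with $\|e\|\le\|y_k\|/5$. The numbers $\lambda_{k+1}=1$ and $\lambda_i=1-\varphi_i^Te$, $i\le k$, have the required properties. The bound on the lengths follows from $\|a_{j+1}\|\le(1+\rho)\rho^{j-p}\|y_p\|$. $\square$

## 3 Results

We begin with the threshold.

**Theorem 1** *The numbers $\tau_n$ have the following properties.*

1. *$1/\sqrt2\le\tau_n\le2/\sqrt5$ for every $n\ge2$.*
2. *$\tau_n\to1/\sqrt2$ as $n\to\infty$. More precisely, for each $\theta\in(0,\pi/4)$ there is $n_0$ such that, for $n\ge n_0$, every positive spanning set of $\mathbb R^n$ with cosine measure at least $\cos\theta$ contains a minimal positive basis.*

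*Proof of part 1.* Let $D=D_1\cup\{e_n,-e_n\}$, where $D_1$ is a fine net of the unit sphere of $e_n^\perp$. Then $\operatorname{cm}(D)\ge\operatorname{cm}(D_1)/\sqrt2$, where $\operatorname{cm}(D_1)$ is computed in $e_n^\perp$ and can be arbitrarily close to $1$. Every positively spanning subset of $D$ contains the dependent pair $\pm e_n$, so none is a minimal positive basis. Hence $\tau_n\ge1/\sqrt2$.

Now let $\operatorname{cm}(D)>2/\sqrt5$, so that (1) holds with $\sin\theta<1/\sqrt5$. We construct independent vectors $a_1,\dots,a_j\in D^+$, with span $V_j$, whose cone contains a unit ball of $V_j$ centred at a point $y$ of norm $\sqrt2$. For $j=1$ any vector of $D$ will do.

Suppose that $j<n$, and take a unit vector $w\perp V_j$. The vector $-\sqrt2\,y+w$ has norm $\sqrt5$, so some $a_{j+1}\in D^+$ lies at distance less than $1$ from it. We can therefore write
$$a_{j+1}=-\sqrt2\,y+e+hw',\qquad \|e\|^2+(h-1)^2<1,$$
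with $e\in V_j$ and a unit vector $w'\perp V_j$. In particular, $h>0$.

Take $y'=y/\sqrt2+w'$ as the new centre. It has norm $\sqrt2$. A point of the unit ball of $V_{j+1}$ about $y'$ has the form $z=y/\sqrt2+f+gw'$, with $f\in V_j$, $g\ge0$ and $\|f\|^2\le g(2-g)$. Then
$$z-\frac gh\,a_{j+1}=\mu y+f-\frac gh\,e,\qquad \mu=\frac1{\sqrt2}+\frac{\sqrt2\,g}{h}. \tag{10}$$
The inequalities $(3g-2)^2\ge0$ and $(3h-4)^2\ge0$ give $\|f\|\le(2+g)/\sqrt8$ and $\|e\|\le(4-h)/\sqrt8$. Hence $\|f-(g/h)e\|\le\mu$. The vector (10) thus lies in the old cone, and $z$ lies in the new one.

At $j=n$, choose $a_{n+1}\in D^+$ within distance $\sqrt{2/5}<1$ of $-y$. Then $-a_{n+1}$ is interior to the cone of $a_1,\dots,a_n$, and these $n+1$ vectors form a minimal positive basis.

*Proof of part 2.* Let $n$ be large, take $A$, $W$ and $c$ from Lemma 4, and put $k=\dim W\ge cn$. If $A$ is empty, property 3 gives $\operatorname{cm}(D)\ge\sqrt{24}/5$ and part 1 applies. Otherwise let $s_0=\sum_{d\in A}d$, so that $0<\|s_0\|\le n$.

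We first cancel almost all of $s_0$, as in matching pursuit [12], while keeping the chosen vectors independent modulo $\operatorname{span}A$. Put $\eta=\cos(\pi/4+\theta)>0$ and $p=\lfloor\sqrt n\rfloor$. For $i=1,\dots,p$, take a unit vector $w_i\in W$ orthogonal to $a_1,\dots,a_{i-1}$. It is also orthogonal to $s_{i-1}=s_0+a_1+\dots+a_{i-1}$. Choose $d_i\in D$ within angle $\theta$ of the bisector of $w_i$ and $-s_{i-1}$. Then
$$w_i^Td_i\ge\eta,\qquad s_{i-1}^Td_i\le-\eta\|s_{i-1}\|.$$
Put $a_i=\eta\|s_{i-1}\|d_i$. We get $w_i^Ts_i>0$, so $s_i\ne0$, and $\|s_i\|^2\le(1-\eta^2)\|s_{i-1}\|^2$. Hence $\|s_p\|\le n(1-\eta^2)^{p/2}\to0$.

The matrix $(w_l^Td_i)_{l,i\le p}$ is triangular, with diagonal entries at least $\eta$ and all entries of modulus at most $1$. By back substitution, the absolute row sums of its inverse are at most $(1+1/\eta)^p$. So there are vectors $\psi_i\in W$ of norm at most $(1+1/\eta)^p$ with $\psi_i^Td_i=1$ and $\psi_i^Td_l=0$ for $l\ne i$.

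It follows that $P_Wa_1,\dots,P_Wa_p$ are independent, and that their dual basis is obtained by projecting the vectors $\psi_i/\|a_i\|$ onto their span. Their sum is $P_Ws_p$, and $\|a_i\|\ge\eta\|s_p\|$. The number $\xi$ of Lemma 5 therefore satisfies
$$\xi\le\rho^{k-p}(1+1/\eta)^p/\eta,$$
which is exponentially small in $n$.

By property 3, Lemma 5 applies with $\mathcal C=\{P_Wa:a\in D^+,\ \|a\|\le2\|P_Wa\|/c\}$. It gives coefficients $\lambda_i$ and vectors $a_{p+1},\dots,a_{k+1}\in D^+$ such that $A\cup\{a_1,\dots,a_k\}$ is a basis of $\mathbb R^n$ and
$$z:=\sum_{i=1}^{k+1}\frac{\lambda_i}{\lambda_1}a_i\in\operatorname{span}A,\qquad \sum_{i>p}\|a_i\|\le\frac{8\|s_p\|}{c}.$$
Now
$$z+s_0=s_p+\sum_{i\le p}\Big(\frac{\lambda_i}{\lambda_1}-1\Big)a_i+\sum_{i>p}\frac{\lambda_i}{\lambda_1}a_i.$$
This vector has norm at most $\|s_p\|+5\xi pn+72\|s_p\|/c$, which is less than $c$ for large $n$.

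By property 2, the dual basis of $A$ has norms at most $1/c$. All coordinates of $s_0$ in the basis $A$ equal $1$, so all coordinates of $-z=s_0-(z+s_0)$ are positive. The $n+1$ vectors of $A\cup\{a_1,\dots,a_{k+1}\}$ thus span $\mathbb R^n$ and satisfy a relation with positive coefficients. $\square$

The theorem has a counterpart for polytopes that are close to an ellipsoid.

**Corollary 1** *Let $1<R<\sqrt2$, and let $n$ be sufficiently large in terms of $R$. Suppose that a polytope $\mathcal P\subset\mathbb R^n$ satisfies $\mathcal E\subset\mathcal P\subset R\,\mathcal E$ for an ellipsoid $\mathcal E$ centred at the origin. Then the origin is interior to the convex hull of some $n+1$ vertices of $\mathcal P$, and some $n+1$ facet inequalities of $\mathcal P$ define a simplex. For $R>\sqrt2$, each conclusion can fail in every dimension $n\ge2$.*

*Proof* After a linear map, $\mathcal E$ is the unit ball. The vertex sets of $\mathcal P$ and of its polar then have cosine measure at least $1/R$, and Theorem 1 applies to both. The counterexamples are suitable multiples of $\operatorname{conv}(D_1\cup\{\pm e_n\})$ and of its polar. $\square$

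We turn to the cosine measure of the selected basis. The next proof does not use the lemmas.

**Theorem 2** *There is an absolute constant $C$ such that, for all $n$ and all $0<\theta<1/C$, every positive spanning set $D\subset\mathbb R^n$ with $\operatorname{cm}(D)\ge\cos\theta$ contains a minimal positive basis $B$ with*
$$\frac{1-C\theta}{n}\le\operatorname{cm}(B)\le\frac1n.$$

*Proof* The upper bound is [14, Theorem 1]. For the lower bound, all implied constants are absolute, and we may assume that $\theta$ is below a small absolute constant.

Put $\omega(s)=\sqrt{1+\|s\|^2}$. Choose $a_0,\dots,a_n\in D^+$, with sum $s$, to maximize
$$\operatorname{vol}_n\big(\operatorname{conv}\{a_0,\dots,a_n\}\big)\,\exp\Big(-\tfrac12\sum_j\|a_j\|^2-\omega(s)\Big).$$
The maximum exists and is positive. Let $\ell_j$ be the barycentric coordinates of this simplex and $\varphi_j$ their gradients. Put $u=\nabla\omega(s)=s/\omega(s)$, so that $\|u\|<1$. Replacing $a_j$ by $a_j+\delta\in D^+$ multiplies the volume by $|1+\varphi_j^T\delta|$. Therefore
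$$|1+\varphi_j^T\delta|\le\exp\big(a_j^T\delta+\tfrac12\|\delta\|^2+\omega(s+\delta)-\omega(s)\big). \tag{11}$$

Let $r=\|a_j\|$. Taking $\delta=ta_j$ and differentiating at $t=0$ gives $\varphi_j^Ta_j=r^2+u^Ta_j$. Taking $\delta=-a_j$ then gives $r^2-r-1\le\exp(r-r^2/2)$, because $\omega$ is 1-Lipschitz. Hence $r\le2$.

Put $g_j=\varphi_j-a_j-u$. Since $\omega(s+\delta)-\omega(s)\le u^T\delta+\|\delta\|^2/2$, inequality (11) implies that $g_j^T\delta\le O(\|\delta\|^2)$ for admissible $\delta$ with $\|\delta\|\le1$. If $g_j\ne0$, apply (1) to $a_j+5\theta g_j/\|g_j\|$, which has norm at most $5/2$. This gives an admissible $\delta$ with $g_j^T\delta\ge\frac52\theta\|g_j\|$ and $\|\delta\|\le\frac{15}2\theta$. Thus $\|g_j\|=O(\theta)$ for all $j$.

The gradients $\varphi_j$ sum to zero, so $s+(n+1)u=-\sum_jg_j$. As $s$ is a positive multiple of $u$, it follows that $\|u\|=O(\theta)$, and hence $\|s\|=O(\theta)$. Consequently $\|\varphi_j-a_j\|=O(\theta)$.

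Every $\ell_j$ equals $1/(n+1)$ at the centroid $s/(n+1)$, so
$$\varphi_j^T\Big(a_j-\frac{s}{n+1}\Big)=\frac n{n+1},\qquad \ell_j(0)=\frac{1-\varphi_j^Ts}{n+1}.$$
By the first identity, $\|a_j\|^2$ and $\|\varphi_j\|^2$ both equal $\frac n{n+1}(1+O(\theta))$. By the second, $\ell_j(0)\ge(1-O(\theta))/(n+1)>0$. The simplex therefore contains the ball of radius $\min_j\ell_j(0)/\|\varphi_j\|$ about the origin. The directions of its vertices form a minimal positive basis $B\subset D$, and
$$\operatorname{cm}(B)\ge\frac{\min_j\ell_j(0)/\|\varphi_j\|}{\max_j\|a_j\|}\ge\frac{1-O(\theta)}{n}.\qquad\square$$

A loss linear in $\theta$ is unavoidable in a statement that covers all dimensions. The vertices of a regular polygon with $3q+1$ vertices have cosine measure $\cos\theta$, where $\theta=\pi/(3q+1)$. Any three of them leave an angular gap of at least $2\pi/3+4\theta/3$. Their cosine measure is thus at most $\cos(\pi/3+2\theta/3)=\frac12-\theta/\sqrt3+O(\theta^2)$.

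## 4 Discussion

Theorem 1 determines the limit of $\tau_n$, but not its value in each dimension. I expect that $\tau_n=1/\sqrt2$ for all $n\ge2$. The proof given here cannot show this, because it relies on concentration of measure and its $n_0$ depends on $\theta$.

Theorem 2 requires $\theta$ to be below an absolute constant, which has not been optimized. It remains open whether, for each fixed $\theta<\pi/4$ and large $n$, a cosine measure of at least $\cos\theta$ yields a minimal positive basis with cosine measure at least $c(\theta)/n$, where $c(\theta)>0$.

For the maximal positive bases, which are the other case treated in [14], there is no threshold below $1$ when $n\ge2$. Such a basis consists of pairs of opposite directions, and there are arbitrarily fine nets of the sphere without any such pair.
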